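# Guarantees That Transport: Complete Criteria for Accuracy, Coverage and Calibration Under Dataset Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph surgery learns a distribution that is the same in every environment allowed by a selection diagram. Its performance need not be the same, and can fall below that of guessing. We determine which performance guarantees do transport. For any selection diagram with hidden confounding, and on arbitrary state spaces, we give a sound and complete procedure that finds every bounded statistic whose mean no mechanism shift can change. We assume that the source mechanisms have densities bounded away from zero and infinity. The procedure rests on an explicit linear system that all target distributions satisfy. For finite variables, every solution near the source is a mixture of possible targets. We derive polynomial-time graphical criteria for the existence of calibrated forecasts, informative prediction sets with exact coverage, and classifiers that beat chance in every environment. We also find the exact worst-case risk under small shifts.

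## 1 INTRODUCTION

A hospital adopting a predictive model wants to know how it will perform there. Will the reported accuracy hold? Will a 90% prediction set cover 90% of patients? The developer usually has no data from this hospital, but may know which parts of the data generating process (DGP) vary between sites. Subbaswamy, Schulam and Saria (2019) encode this knowledge in a selection diagram. Their *graph surgery* estimator predicts with an interventional distribution from which the varying mechanisms have been deleted. It is *stable*: every environment yields the same distribution.

Stability does not answer the hospital's questions. Suppose a prescription $M$ affects drug intake $Z$, which affects an outcome $T$. A hidden patient trait $U$ may influence both $M$ and $T$, and only the prescription policy varies. All variables are binary and $U$ is a fair coin. Let $Z=M$ with probability $0.9$. Let $T=Z$ with probability $0.3$ when $Z=U$, and $0.9$ otherwise. At the training site $M$ is an independent fair coin.

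Surgery predicts $T=Z$, with training accuracy $0.60$. At a site that prescribes $M=U$, its accuracy is $0.36$. Now consider the rule that predicts $Z$ when $Z\neq M$, and predicts $Z$ with probability $5/9$ when $Z=M$. Its accuracy is exactly $0.52$ under every policy, in every DGP consistent with the training data. No rule can guarantee more (Section 5).

This rule's probability of being correct is a *conserved statistic*: a function of the observed variables whose mean cannot shift. Any exact guarantee on risk, coverage or calibration asserts that certain statistics are conserved. We therefore look for all of them.

**Contributions:** We give a sound and complete procedure that recognizes and generates all conserved statistics (Theorem 1). For finite variables, we show that mixtures of possible targets are described near the source by linear equations alone (Theorem 2). These results sort selection diagrams into three classes, according to whether variables have a graphical property that we call being *released* (Theorems 3 and 4):

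| Released | Calibration, allowing abstention | Accuracy or coverage above chance |
|---|---|---|
| The target | Yes | Yes, given a nonvanishing signal |
| A child of the target, but not the target | No | Yes, given a nonvanishing signal |
| Neither | No | No |

The entries refer to guarantees that hold exactly in all environments. Finally, we quantify the tradeoff between source performance and robustness to small shifts (Theorem 5).

## 2 RELATED WORK

Proactive methods seek invariant conditional distributions (Rojas-Carulla et al., 2018; Xiang, 2026) or invariant interventional ones (Subbaswamy et al., 2019). Subbaswamy et al. (2022) observe that the latter are generally not minimax. Kühne et al. (2026) give sufficient conditions for an invariant conditional to be minimax. Statistical transportability decides whether a target distribution is identified (Pearl and Bareinboim, 2011; Correa and Bareinboim, 2019). A conserved statistic may be tailored to the source, and its distribution may shift even though its mean does not.

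Other methods equalize risk or calibration across the training environments (Krueger et al., 2021; Wald et al., 2021), or obtain coverage under covariate or label shift (Tibshirani et al., 2019; Podkopaev and Ramdas, 2021). We characterize when these goals can be met in all environments of an arbitrary diagram.

The closest problem is *partial transportability*. Jalaldoust et al. (2024) bound the target mean of a statistic by optimizing over canonical or neural causal models, a problem that is nonconvex in general. Bellot (2026) studies when causal bounds are linear programs. We determine, without optimizing over models, exactly when the bounds collapse to a point in the setting of graph surgery. Thams et al. (2022) study small parametric shifts in conditionals of observed variables. Our shifts are nonparametric and may use hidden inputs.

Our tools come from hidden variable models. We use the factorization of Tian and Pearl (2002), and our linear system is a specialization of the nested Markov recursion (Richardson et al., 2023). Expressing nested constraints as weighted moments is known; see Nabi et al. (2026). Our perturbations build on Evans (2018), who proved the nested equality constraints complete for a single discrete distribution, and on the parity constructions of Shpitser and Pearl (2006). Here the perturbations must work at any regular model, remain invisible in the source, and be activated by the mutable mechanisms alone.

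## 3 METHODS

Section 3.1 sets up the problem and Section 3.2 gives the procedure. Section 3.3 establishes its soundness and completeness, and Section 3.4 applies it to prediction.

### 3.1 Preliminaries

**Notation:** Let $\mathcal G$ be an acyclic directed mixed graph on $n$ observed variables $\mathbf O$. The *mutable* variables $\mathbf M\subseteq\mathbf O$ are the children of the selection variables. The target is $T$ and the features are $\mathbf X=\mathbf O\setminus\{T\}$.

For $A\subseteq\mathbf O$, let $pa(A)$ be the set of parents of members of $A$, and let $\bar A=A\cup pa(A)$. A *sink* of $A$ is a member with no child in $A$. The *c-components* of $A$ are the connected components of the bidirected graph induced on $A$.

Each variable $V$ has a reference probability measure $\mu_V$ that gives some set a measure strictly between 0 and 1. For finite variables it is uniform. Densities are taken with respect to $\mu=\bigotimes_V\mu_V$, and identities hold almost everywhere. The operator $I_V$ integrates out $V$, and $\langle f,h\rangle=\int fh\,d\mu$.

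**Models and Environments:** A *model* has independent hidden variables with unrestricted state spaces. Each feeds a set of observed variables that are pairwise joined by bidirected edges. Each observed $V$ has a mechanism $p_V$, which is a conditional density given its observed and hidden parents. An *environment* of the model replaces the mechanisms of $\mathbf M$ by arbitrary conditional densities with the same arguments.

We assume throughout that the source density $p$ comes from a *regular* model, meaning that $c\le p_V\le 1/c$ for all $V$ and some $c>0$. Let $\Gamma(p)$ contain the observed densities of all environments of all models, regular or not, whose source density is $p$. Let $\bar\Gamma(p)$ contain the finite mixtures of environments of any one such model. A mixture describes a site that combines several practices. With one mutable variable, $\bar\Gamma(p)=\Gamma(p)$.

**Interventional Distributions:** Write $Q[A]=E_{\mathbf U}\prod_{V\in A}p_V$ for the density of $A$ after intervening on all other observed variables. Thus $Q[\mathbf O]=p$ and $Q[\emptyset]=1$. The function $Q[A]$ depends only on $\bar A$. It is the same in all environments of a model if $A\cap\mathbf M=\emptyset$. Directly from the definition,

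$$I_VQ[A]=Q[A\setminus\{V\}]\quad\text{if $V$ is a sink of $A$},\tag{1}$$

$$Q[A\cup B]=Q[A]\,Q[B]\quad\text{if $A,B$ are disjoint and no bidirected edge joins them}.\tag{2}$$

**Definition 1 (Conserved statistic).** A bounded function $g(\mathbf O)$ is *conserved* if $E_{p'}g=E_pg$ for all $p'\in\Gamma(p)$.

### 3.2 The Peeling Algorithm

We repeatedly split off the variables that have no bidirected path to a mutable variable. Let $lv(R)$ be the union of the c-components of $R$ that meet $\mathbf M$.

**Definition 2 (Live sets and blocks).** The set $D_0=lv(\mathbf O)$ is *live*, and $B_0=\mathbf O\setminus D_0$ is a *block*. If $D$ is live and $V$ is a sink of $D$, then $D^V=lv(D\setminus\{V\})$ is live and $B^{D,V}=D\setminus(\{V\}\cup D^V)$ is a block. A variable is *released* if it belongs to some block.

A *route* to $D$ is a sequence $D_0,\dots,D_k=D$ of such steps. If its blocks are $B_0,\dots,B_k$, its *weight* is $1/\prod_{j=0}^kQ[B_j]$. Every block kernel $Q[B]$ is determined by $p$ (Appendix A). The blocks of a route are disjoint, so weights lie in $[c^n,c^{-n}]$. Fix one route to each live $D$ and call its weight $w_D$.

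Let $L(p)$ be the set of probability densities $p'$ for which there are integrable functions $q_D$, one for each live set, such that $q_D$ depends only on $\bar D$, $q_\emptyset=1$, and

$$p'=Q[B_0]\,q_{D_0},\qquad I_Vq_D=Q[B^{D,V}]\,q_{D^V}\quad\text{for all live $D$ and sinks $V$ of $D$}.\tag{3}$$

The coefficients come from the source, so these equations are linear in the unknowns.

Let $H_D$ be the space of square-integrable functions $h$ of $\bar D$ with $I_Vh=0$ for every sink $V$ of $D$. On functions of $\bar D$, the orthogonal projection onto $H_D$ is $\Pi_D=\prod_{V\text{ sink of }D}(1-I_V)$.

> **Algorithm 1: Peel$(g)$**
>
> 1. Set $f_{D_0}=g\,Q[B_0]$, and set $f_D=0$ for every other live $D$.
> 2. For each nonempty live $D$, in order of decreasing size:
>    - Let $h$ be $f_D$ with the variables outside $\bar D$ integrated out.
>    - For each sink $V$ of $D$ in turn, add $Q[B^{D,V}]\,I_Vh$ to $f_{D^V}$, then replace $h$ by $h-I_Vh$.
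>    - Set $g_D=h$.
> 3. Return the constant $g_\emptyset=\int f_\emptyset\,d\mu$ and the *remainders* $g_D\in H_D$.

Sums over $D$ below range over the nonempty live sets.

**Proposition 1.** *We have $\bar\Gamma(p)\subseteq L(p)$. For every $p'\in L(p)$ and bounded $g$,*

$$E_{p'}g=g_\emptyset+\sum_D\langle g_D,q_D\rangle.\tag{4}$$

*Proof.* In an environment with kernels $Q'$, take $q_D=Q'[D]$. Blocks contain no mutable variable, so (1) and (2) give (3). Mixtures satisfy (3) by linearity.

After step 1, $E_{p'}g=\langle f_{D_0},q_{D_0}\rangle$. Integrating out variables outside $\bar D$ preserves $\langle f_D,q_D\rangle$. Each pass through the inner loop preserves the total, because

$$\langle h,q_D\rangle=\langle h-I_Vh,q_D\rangle+\langle Q[B^{D,V}]\,I_Vh,\;q_{D^V}\rangle .$$

Terms move only to smaller sets, so the final total is (4). ∎

### 3.3 Soundness and Completeness

The remainders contain exactly the part of $g$ that a shift can affect. Omitted proofs are in Appendix B.

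**Theorem 1 (Soundness and completeness).** *For bounded $g$, the following are equivalent:*

1. *$g$ is conserved.*
2. *All remainders $g_D$ vanish.*
3. *$g$ has the same mean throughout $L(p)$.*

*For every bounded $g$, the statistic $\Lambda g=g-\sum_Dw_Dg_D$ is conserved, with mean $g_\emptyset$. Every conserved statistic has this form.*

The model used to prove necessity agrees with the true model under every intervention, in every environment of the true model. Hence further source sites and randomized experiments cannot certify any additional statistic.

**Theorem 2 (Local sharpness).** *Suppose the observed variables are finite. There is $\rho>0$, depending only on the diagram, the observed state spaces and $c$, such that every $p'\in L(p)$ with $\|p'-p\|_\infty\le\rho$ belongs to $\bar\Gamma(p)$.*

Thus $\bar\Gamma(p)$ lies in an explicit polytope and coincides with it near the source.

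### 3.4 Which Guarantees Exist

Call $F\ni V$ a *leak to $V$* if every member of $F$ has a directed path to $V$ within $F$, and every c-component of $F$ meets $\mathbf M$.

**Lemma 1.** *A variable is released if and only if there is no leak to it. This can be decided in polynomial time.*

*Proof.* Let $F$ be a leak to $V$. Then $F\subseteq R$ implies $F\subseteq lv(R)$, and no member of $F$ other than $V$ is a sink of a set containing $F$. So along any route, $F$ stays inside the live set until $V$ is deleted as a sink. Hence $V$ is in no block.

Conversely, start at $D_0$ and delete sinks other than $V$ for as long as possible. Either $V$ enters a block, or we reach a live set whose only sink is $V$. That set is a leak. This takes at most $n$ steps. ∎

A randomized *prediction set* includes label $t$ with probability $\phi(\mathbf x,t)$. Its *size* is $I_T\phi$ and its *coverage* is $E_{p'}\phi$. Including labels at random gives coverage equal to size. For a target with $K$ values, a randomized classifier is the case of size $1/K$, and coverage is then accuracy.

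Suppose $T$ or a child of $T$ is released. Follow a route that releases such a variable, and stop at the first block $B$ containing one, say $V$. In a fixed topological order, put

$$r_V=\frac{Q[B_{\le V}]}{Q[B_{<V}]},\qquad \Delta=I_TI_V\,|r_V-I_Tr_V| .$$

The conditional density $r_V$ is determined by $p$ (Appendix A). The *signal* $\Delta$ measures its dependence on $T$, as a function of the remaining variables.

**Theorem 3 (Coverage and accuracy).**

*(a) Suppose $T$ or a child of $T$ is released, and $\Delta$ is bounded away from zero. For each $\alpha\in(0,1)$ there are $\varepsilon>0$ and a prediction set, computed from $p$, with size $\alpha$ and coverage exactly $\alpha+\varepsilon$ throughout $\Gamma(p)$.*

*(b) Suppose neither $T$ nor any child of $T$ is released. Then every prediction set with constant coverage on $\Gamma(p)$ has coverage equal to its expected size in the source. If the observed variables are finite and $\|p-I_Tp\|_\infty\le\rho$, then $I_Tp\in\bar\Gamma(p)$.*

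Under $I_Tp$ the features keep their source distribution, while $T$ is independent of them with law $\mu_T$. The criterion therefore remains necessary even if accuracy is allowed to vary between environments.

**Corollary 1.** *Fix finite observed and hidden state spaces for the source model. The following are equivalent:*

1. *For almost all source parameters, some classifier has accuracy above $1/K$ throughout $\Gamma(p)$.*
2. *$T$ or one of its children is released.*

For $T\in\{0,1\}$, consider a forecaster that reports $f(\mathbf x)\in[0,1]$ with probability $a(\mathbf x)$ and otherwise abstains. We require that $a$ is not almost everywhere zero. The forecaster is *calibrated* under $p'$ if $E_{p'}[a\,b(f)\,(T-f)]=0$ for every bounded function $b$.

**Theorem 4 (Calibration).** *A forecaster calibrated throughout $\Gamma(p)$ exists if and only if $T$ is released.*

## 4 CONNECTIONS WITH EXISTING APPROACHES

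### 4.1 Relationship with Graph Surgery

**Proposition 2.** *Success of the surgery algorithm (Subbaswamy et al., 2019, Algorithm 2) is neither sufficient nor necessary for the conditions of Corollary 1.*

*Proof.* Take $M_1\to M_2\to T$ and $M_1\leftrightarrow T$, with $M_1$ and $M_2$ mutable. Surgery succeeds, since $P(T\mid do(m_1,m_2))=\sum_{m}P(T\mid M_1=m,m_2)P(M_1=m)$. But $T$ has no children, and $\{M_1,M_2,T\}$ is a leak to $T$.

Next take $M\to W\to Z\to T$ and $M\leftrightarrow W\leftrightarrow T$, with only $M$ mutable. Each of the four queries $P(T\mid\cdot\,,do(M))$ requires $Q[\{W,T\}]$. Identification of this kernel fails on the c-component $\{M,W,T\}$. Since $T$ has no children, the algorithm tries no other query and fails. Yet deleting the sink $W$ from $D_0=\{M,W,T\}$ releases $T$. ∎

### 4.2 Conservation and Distributional Robustness

Subbaswamy et al. (2019) close by asking about the tradeoff between stability and performance. For a bounded loss $g$, define

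$$R_\delta(g)=\sup\{E_{p'}g:\ p'\in\bar\Gamma(p),\ E_p(p'/p-1)^2\le\delta^2\},\qquad \sigma(g)=\inf_{k\text{ conserved}}\operatorname{sd}_p(g-k).$$

**Theorem 5.** *For all $\delta\ge0$,*

$$R_\delta(g)\le E_pg+\delta\,\sigma(g).$$

*The gap is $o(\delta)$ as $\delta\to0$. If the observed variables are finite, there is $\delta_0>0$ such that equality holds for all $g$ and all $\delta\le\delta_0$.*

Without a diagram, the corresponding penalty is the full standard deviation of the loss (Duchi and Namkoong, 2019). The diagram lets us subtract a conserved statistic first, and to first order it offers nothing more. In the finite case with $\delta\le\delta_0$, minimizing the penalized risk gives an exactly minimax predictor.

For finite variables and unbounded shifts, maximizing $E_{p'}g$ over $L(p)$ gives a valid bound. This is a linear program of size polynomial in the joint probability table. The bound need not be sharp. For $Z_1\to M_1$ and $Z_2\to M_2$ with $\mathbf M=\{M_1,M_2\}$, (3) allows every no-signalling distribution, whereas $\bar\Gamma(p)$ obeys Bell's inequalities.

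## 5 WORKED EXAMPLE

The introduction used the front-door diagram $M\to Z\to T$, $M\leftrightarrow T$. Here $B_0=\{Z\}$ and $D_0=\{M,T\}$, and deleting the sink $M$ releases $T$. In every environment,

$$E\left[\frac{\mathbf 1\{Z=z\}}{P(z\mid M)}\,\big(2\cdot\mathbf 1\{T=z\}-1\big)\right]=2P(T=z\mid do(z))-1=0.2 .$$

The proposed rule predicts $Z$ with probability $\tfrac12+0.05/P(Z\mid M)$. Its accuracy is therefore $\tfrac12+0.05(0.2+0.2)=0.52$.

To see that this is optimal, replace the outcome probabilities $(0.3,0.9)$ by $(0.5,0.7)$. The source distribution is unchanged. Under the policy $M=U$, the Bayes accuracy is now $0.9\cdot0.5+0.1\cdot0.7=0.52$.

In the original model under $M=U$, the surgery forecast has squared error $0.288$, while the constant forecast $\tfrac12$ always has $0.25$. So the front-door minimax property, which Subbaswamy et al. (2019, Theorem 4) state for continuous variables, fails for binary ones.

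## 6 CONCLUSION

A selection diagram determines which performance claims survive deployment, and peeling finds all the exact ones. Whether useful claims exist can be checked on the graph before any model is trained. Our results concern population distributions, and completeness uses regularity of the source. We have not addressed finite-sample estimation of the weights or sharp inequality bounds under large shifts.

## APPENDIX

## A Identification and Weights

Call $R$ a *stage* if $R=\mathbf O$, or if $R$ is a live set $D$ with one sink deleted. A weight for the stage is $w=1$ in the first case, and the weight of any route to $D$ in the second. The block of the stage is $B=R\setminus lv(R)$.

We recall the argument of Tian and Pearl (2002). Suppose $Q[R]$ is determined by $p$. By (1), integrating out the later variables of $R$ gives each $Q[R_{\le V}]$. By (2), for $V\in B$,

$$\frac{Q[R_{\le V}]}{Q[R_{<V}]}=\frac{Q[B_{\le V}]}{Q[B_{<V}]}=r_V .$$

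This determines $Q[B]=\prod_{V\in B}r_V$ and $Q[lv(R)]=Q[R]/Q[B]$. Equation (1) then gives the kernels of the next stages. Starting from $Q[\mathbf O]=p$, all these functions are bounded away from zero and infinity, so the divisions are valid in every model inducing $p$.

**Lemma 2.**

*(a) If $w$ is the weight of a route to $D$ and $h$ is a bounded function of $\bar D$, then $E_{p'}[wh]=\langle h,q_D\rangle$ for all $p'\in L(p)$.*

*(b) Let $R$ be a stage with weight $w$, and let $V$ belong to its block. If $h$ is a bounded function of $\overline{R_{\le V}}$ and $I_V(hr_V)$ is a constant $\kappa$, then $wh$ is conserved with mean $\kappa$.*

*Proof.* (a) Let $V_j$ be the sink deleted from $D_{j-1}$, and put $h_j=h/\prod_{i>j}Q[B_i]$. Then $E_{p'}[wh]=\langle h_0,q_{D_0}\rangle$. The function $h_{j-1}$ depends only on $D_{j-1}\setminus\{V_j\}$ and its parents, and hence not on $V_j$. By (3),

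$$\langle h_{j-1},q_{D_{j-1}}\rangle=\langle h_{j-1},I_{V_j}q_{D_{j-1}}\rangle=\langle h_j,q_{D_j}\rangle .$$

Induction along the route proves the claim.

(b) In an environment with kernels $Q'$, part (a) and (1) give $E_{p'}[wh]=\langle h,Q'[R]\rangle=\langle h,Q'[R_{\le V}]\rangle$. By (2), $Q'[R_{\le V}]=r_VQ'[R_{<V}]$. Integrating out $V$ leaves $\kappa\int Q'[R_{<V}]\,d\mu=\kappa$. ∎

## B Proofs

### B.1 Constructing Shifts

A function is *elementary on $D$* if it equals $\prod_{V\in D}e_V$, where each $e_V$ is a bounded function of $V$ and $pa(V)$ with $I_Ve_V=0$. It lies in $H_D$, because a sink occurs only in its own factor. The following is an analogue of Lemma 3.7 of Evans (2018).

**Lemma 3.** *For nonempty $D$, the elementary functions on $D$ span a dense subspace of $H_D$.*

*Proof.* Products $b=\prod_{W\in\bar D}b_W$ of bounded univariate functions have dense span among square-integrable functions of $\bar D$. It suffices to show that $\Pi_Db$ is elementary.

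For a sink $V$, start with $e_V=b_V-I_Vb_V$. For any other $V\in D$, start with $e_V=a_V$, a function of $V$ that takes two nonzero values and has integral zero. For each $W\in pa(D)$, choose a child of $W$ in $D$. Multiply that child's factor by $b_W/a_W$ if $W\in D$, and by $b_W$ otherwise. Each factor still satisfies $I_Ve_V=0$, and their product is $\Pi_Db$. ∎

**Lemma 4 (Realization).** *Let $C_1,\dots,C_m$ be nonempty live sets, with repetition allowed, and let $h_j=\prod_{V\in C_j}e_V^j$ be elementary on $C_j$. There are $\eta>0$ and a model with source density $p$ with the following property. Whenever $\sum_j|t_j|\le\eta$, some finite mixture of its environments has averaged kernels*

$$Q'[A]=Q[A]+\sum_{j:\,C_j\subseteq A}t_j\,h_j\,Q[A\setminus C_j]\qquad\text{for all }A\subseteq\mathbf O.\tag{5}$$

*The constant $\eta$ depends only on $c,n,m$ and a positive bound $\beta$ on the $|e_V^j|$.*

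*Proof.* For each $j$, choose a bidirected spanning tree of each c-component of $C_j$. Give each tree edge a new hidden fair sign, shared by its endpoints and independent of everything else. Let $\tau_V^j$ be the product of the signs on the edges at $V$ in the $j$th forest. Put $\epsilon=\min\{1,c/(2m\beta)\}$, and modify the regular source model by setting

$$p_V^*=p_V+\epsilon\sum_{j:\,V\in C_j}s_V^j\,\tau_V^j\,e_V^j .$$

For $V\notin\mathbf M$ we fix $s_V^j=1$. For $V\in\mathbf M$ the environment chooses the *switch* $s_V^j\in\{-1,0,1\}$. Each $p_V^*$ is positive and integrates to one.

Expand $\prod_{V\in A}p_V^*$. In a given term, let $A_j$ be the set of variables contributing their $j$th perturbation. The term averages to zero over the signs unless every edge of the $j$th forest has both or neither of its endpoints in $A_j$. So in a surviving term, each $A_j$ is a union of c-components of $C_j$.

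Every such component contains a mutable variable. If all switches with index $j$ are zero, only $A_j=\emptyset$ survives. In particular, setting every switch to zero gives the source density $p$. The same cancellation occurs for any mutable mechanisms that ignore the new signs, which proves the remark after Theorem 1.

Now fix $j$ and $\xi\in\{-1,1\}$. Draw the switches with index $j$ uniformly from the sign vectors with product $\xi$, and set all others to zero. The product over a nonempty proper subset of these switches has mean zero. Only $A_j=\emptyset$ and $A_j=C_j$ survive, so this mixture has kernels

$$Q[A]+\mathbf 1\{C_j\subseteq A\}\,\xi\,\epsilon^{|C_j|}\,h_j\,Q[A\setminus C_j].$$

Take $\xi=\operatorname{sign}t_j$ and give this mixture weight $|t_j|\epsilon^{-|C_j|}$. Give the remaining weight to the source. This yields (5) with $\eta=\epsilon^n$. ∎

### B.2 Soundness, Completeness and Sharpness

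**Proof of Theorem 1.** Proposition 1 gives 2 ⇒ 3 ⇒ 1.

For 1 ⇒ 2, suppose some remainder is nonzero. Choose $D$ maximal under inclusion with $g_D\ne0$. By Lemma 3, $\langle g_D,h\rangle\ne0$ for some elementary $h$ on $D$. Apply Lemma 4 to $h$ with a small $t\neq0$. By (4) and maximality, the resulting mixture satisfies

$$E_{p'}g-E_pg=t\sum_{A\supseteq D\text{ live}}\langle g_A,\,h\,Q[A\setminus D]\rangle=t\langle g_D,h\rangle\ne0 .$$

So some environment in the mixture changes the mean of $g$.

Finally, (4) and Lemma 2(a) give $E_{p'}\Lambda g=g_\emptyset$ throughout $L(p)$. If $g$ is conserved, its remainders vanish and $g=\Lambda g$. ∎

**Proof of Theorem 2.** Let $(q_D)$ solve (3) for $p'$. Following a route to $D$ shows that $\|q_D-Q[D]\|_\infty\le c^{-n}\|p'-p\|_\infty$. For nonempty live $D$, in order of increasing size, define

$$h_D=\Pi_D\Big(q_D-Q[D]-\sum_{\emptyset\ne A\subsetneq D,\ A\text{ live}}h_A\,Q[D\setminus A]\Big).$$

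By induction, $\|h_D\|_\infty\le C\|p'-p\|_\infty$, where $C$ depends only on $n$ and $c$.

By Lemma 3, each finite-dimensional space $H_D$ has a basis of elementary functions. Fix these bases independently of $p$ and expand each $h_D$. For $\rho$ small enough, Lemma 4 gives $p''\in\bar\Gamma(p)$ with

$$q''_D=Q[D]+\sum_{\emptyset\neq A\subseteq D,\ A\text{ live}}h_A\,Q[D\setminus A].$$

By construction $\Pi_Dq''_D=\Pi_Dq_D$. Since $g_D\in H_D$, formula (4) gives $E_{p''}g=E_{p'}g$ for every $g$. Hence $p''=p'$. ∎

### B.3 Prediction Guarantees

**Proof of Theorem 3.** (a) Let $R$ be the stage at which the chosen route releases $V$, and let $w$ be its weight along that route. No earlier block contains $T$ or a child of $T$, so $w$ does not depend on $T$. Define

$$s=\operatorname{sign}(r_V-I_Tr_V),\qquad u=s-I_Ts,\qquad d=I_V(u\,r_V),\qquad h=\frac{u-d+\Delta}{\Delta}.$$

Since $1-I_T$ is self-adjoint, $I_Td=I_TI_V[s(r_V-I_Tr_V)]=\Delta$. Therefore $I_Th=0$. Also $I_Vr_V=1$, and neither $d$ nor $\Delta$ depends on $V$, so $I_V(hr_V)=1$. These calculations include the case $V=T$.

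The function $h$ depends only on $\overline{R_{\le V}}$ and satisfies $|h|\le6/\Delta$. By Lemma 2(b), $wh$ is conserved with mean 1. For small $\varepsilon>0$, the function $\phi=\alpha+\varepsilon wh$ takes values in $[0,1]$. It has size $\alpha$ and coverage $\alpha+\varepsilon$.

(b) No block kernel depends on $T$. Applying $I_T$ to (3) shows that $I_Tp\in L(p)$, with $q_D=I_TQ[D]$. If $\phi$ is conserved, Theorem 1 gives

$$E_p\phi=\langle\phi,I_Tp\rangle=E_p[I_T\phi].$$

The last claim follows from Theorem 2. ∎

**Proof of Corollary 1.** Almost all parameters give regular models. Suppose condition 2 holds. At each configuration of the remaining variables, $\Delta=0$ requires the entries of $r_V-I_Tr_V$ to vanish. These entries are rational functions of the parameters, and they are not all identically zero. To see this, let all mechanisms ignore the hidden variables, so that $r_V=p_V$. Take $p_V$ to be a fixed nonuniform density if $V=T$, and otherwise let it depend nontrivially on the parent $T$ alone. Then $\Delta$ is a positive constant. Thus $\min\Delta>0$ outside a null set, and Theorem 3(a) applies with $\alpha=1/K$.

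Suppose condition 2 fails. Models with nearly uniform mechanisms are regular with $c=1/2$ and satisfy $\|p-I_Tp\|_\infty\le\rho$. They form a set of positive measure. For these models, $I_Tp$ is a mixture of environments in which every classifier has accuracy $1/K$. So each classifier has accuracy at most $1/K$ in one of these environments. ∎

**Proof of Theorem 4.** Suppose $T$ is released. Restrict the model to $T$ and its ancestors. Environments restrict to environments, and $T$ is still released, because a leak in the subgraph is a leak in $\mathcal G$. Now $T$ has no children, so the weight $w$ of a stage releasing $T$ does not depend on $T$. Set $a=w/\|w\|_\infty$ and $f=I_T(t\,r_T)$. For bounded $b$, we have $I_T[b(f)(t-f)r_T]=0$. Lemma 2(b) gives calibration.

Suppose $T$ is not released. Replace $p_T$ by $p_T+\epsilon(2t-1)$, where $0<\epsilon<c$. This changes no block kernel, so the resulting density

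$$p'=p+\epsilon(2t-1)\,Q[\mathbf O\setminus\{T\}]$$

belongs to $L(p)$. For any forecaster, $g=a\,(T-f)$ satisfies

$$E_{p'}g-E_pg=\epsilon\int a\,|t-f|\,Q[\mathbf O\setminus\{T\}]\,d\mu>0,$$

since the kernel is bounded below and $I_T|t-f|=\tfrac12$. By Theorem 1, $g$ is not conserved. Calibration throughout $\Gamma(p)$ therefore fails already for $b=1$. ∎

### B.4 Distributional Robustness

**Proof of Theorem 5.** For conserved $k$, we have $E_{p'}g-E_pg=E_p[(p'/p-1)(g-k)]$. Cauchy–Schwarz gives the upper bound.

Let $\mathcal C$ be the closure in $L^2(p)$ of the conserved statistics. It contains the constants, so $\sigma(g)$ is the distance from $g$ to $\mathcal C$. Let $\mathcal S$ be the span of the functions $h\,Q[\mathbf O\setminus D]/p$, where $h$ is elementary on a nonempty live set $D$. By Lemma 4, for each $s\in\mathcal S$ we have $(1+ts)p\in\bar\Gamma(p)$ for all small $|t|$. In particular $\mathcal C\subseteq\mathcal S^\perp$.

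For the reverse inclusion, the norms of $L^2(p)$ and $L^2(\mu)$ are equivalent. Algorithm 1 and $\Lambda$ use only integration and multiplication by bounded functions, so they extend continuously to $L^2$. So does (4) when the $q_D$ are bounded. If $f\in\mathcal S^\perp$, no perturbation (5) changes the mean of $f$. The maximal-remainder argument from Theorem 1 then shows that all remainders of $f$ vanish. Choosing bounded $f_i\to f$ gives $f=\Lambda f=\lim_i\Lambda f_i\in\mathcal C$.

Hence $\mathcal C=\mathcal S^\perp$, and

$$\sigma(g)=\sup\{E_p[gs]:\ s\in\mathcal S,\ E_ps^2\le1\}.$$

For each such $s$, the density $(1+\delta s)p$ is feasible once $\delta$ is small. This proves that the gap is $o(\delta)$.

In the finite case, the supremum is attained and finitely many elementary functions generate $\mathcal S$. Applying Lemma 4 to these functions gives one $\delta_0$ that works for the whole unit ball of $\mathcal S$. Equality follows for all $g$ and all $\delta\le\delta_0$. ∎
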